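# Maximum numbers of concepts and minimal hypotheses for a given large number of incidences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The size of a concept lattice is considered as a function of the number $m$ of incidences in its context. Its exact maximum is found for all sufficiently large $m$. If $m=n(n-1)+r$ with $0\le r<2n$, the maximum is $2^n+2^{\lfloor (r-1)/2\rfloor}$ for odd $r$ and one more for even $r$. The exceptions are $r\le 6$ and three values of $r$ close to $2n$, where the maximum is also determined. It follows that the constant $3/2$ in Schütt's upper bound can asymptotically be replaced by $\sqrt2$ and by nothing smaller. For learning from positive and negative examples, with $m$ positive incidences and unrestricted negative examples, the same formula gives the maximum number of hypotheses. The maximum number of minimal hypotheses in this setting is determined asymptotically.

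*Keywords:* Concept lattices; Minimal hypotheses; Maximal bicliques; Extremal problems

## 1. Introduction

In the model of learning studied by Kuznetsov [8], hypotheses are intents of a positive context that are contained in no negative example. Counting concepts, hypotheses, and minimal hypotheses is shown in [8] to be #P-complete, so one has to rely on upper bounds for these numbers. Two kinds of bounds are discussed in [8, Section 5.1] for a context $(G,M,I)$. The bound $2^{\min\{|G|,|M|\}}$, which refines that of Prisner [10], is attained. The other one, quoted there from Schütt [11], is
$$\tfrac32\cdot 2^{\sqrt{|I|+1}}-1\qquad(|I|>2).$$

Here we determine how far the second bound can be improved. For all sufficiently large $m$ we find the exact maximum $F(m)$ of the number of concepts when $|I|\le m$. Equivalently, $F(m)-2$ is the largest number of maximal bicliques with nonempty sides in a bipartite graph with $m$ edges. The function $F$ is close to a step function, and the ratio $F(m)/2^{\sqrt m}$ oscillates, with lower limit $1/\sqrt2$ and upper limit $\sqrt2$. If negative examples are unrestricted, the largest number of minimal hypotheses is asymptotic to $\sqrt{2/\pi}\,m^{-1/4}F(m)$.

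The sharp results known to us concern other parameters. Albano and Chornomaz [2] fix the number of objects and forbid a contranominal scale; see also [1]. Wilf [13] and Liu [9] maximize the number of maximal independent sets in trees and in connected bipartite graphs of given order. The counting part of our Lemma 4 belongs to their work, and we give a proof because we also need the number of edges. Kahn and Park [7] show that a triangle-free graph with nearly the largest number of maximal independent sets has a large induced matching. Lemma 7 is a stability statement of a similar kind, with incidences prescribed instead of vertices. Counting bicliques by deleting vertices of small degree is a standard device, cf. [4].

Section 2 contains definitions and elementary bounds. Square contexts with many concepts are described in Section 3, and extensions of a contranominal scale are studied in Section 4. In Section 5 the general problem is reduced to these two cases, and the main theorems are proved.

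## 2. Main definitions: contexts, hypotheses, and extremal functions

We use the terminology of [6].

**Definition 1.** A *context* $K=(G,M,I)$ consists of finite sets $G$ of objects and $M$ of attributes, and a relation $I\subseteq G\times M$. For $A\subseteq G$ let $A'$ be the set of attributes common to all objects in $A$, and define $B'$ dually for $B\subseteq M$. A *concept* is a pair $(A,B)$ with $A'=B$ and $B'=A$. Its *extent* is $A$, its *intent* is $B$, and it is *proper* if both are nonempty. We write $c(K)$ for the number of concepts, $b(K)$ for the number of proper concepts, and $w(K)$ for the largest size of an antichain of intents.

Elements of $I$ are called *crosses*. A *line* is an object or an attribute, and its *weight* is the number of its crosses. A line is *empty* if it has no crosses, and *full* if it is incident to every line of the other kind. Always $b(K)\le c(K)\le b(K)+2$. If $G$ and $M$ are nonempty and no line is full, then $c(K)=b(K)+2$.

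The *contranominal scale* of size $n$ is $([n],[n],\ne)$, where $[n]=\{1,\dots,n\}$. It has $n(n-1)$ crosses, and its concept lattice is the Boolean lattice $\mathbf 2^n$.

**Definition 2** [8]**.** Let $K_+=(G_+,M,I_+)$ and $K_-=(G_-,M,I_-)$ be the contexts of positive and negative examples. A (positive) *hypothesis* is an intent of $K_+$ that is not a subset of the attribute set of any negative example. It is *minimal* if no proper subset of it is a hypothesis.

**Definition 3.** $F(m)$ and $W(m)$ are the maxima of $c(K)$ and $w(K)$, respectively, over all contexts with at most $m$ crosses.

The following observation reflects the known relation between minimal hypotheses and dualization in lattices [3].

**Proposition 1.** *If $|I_+|\le m$ and $K_-$ is arbitrary, then the largest possible numbers of hypotheses and of minimal hypotheses are $F(m)$ and $W(m)$, respectively.*

**Proof.** Hypotheses are intents, and for $G_-=\emptyset$ all intents are hypotheses. Minimal hypotheses form an antichain. Conversely, given an antichain $\mathcal A$ of intents of $K_+$, take as negative examples all intents that contain no member of $\mathcal A$. The minimal hypotheses are then exactly the members of $\mathcal A$. □

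To treat $c$ and $w$ together, let $\mu$ denote either of them. Put $\beta(d)=2^d$ if $\mu=c$, and $\beta(d)=\binom d{\lfloor d/2\rfloor}$ if $\mu=w$. In both cases, for $d\ge1$, we have $\beta(d+1)\ge\frac32\beta(d)$ and the ratio $\beta(d)/d$ is nondecreasing.

**Lemma 2.** *For every context $K=(G,M,I)$ the following hold.*

(a) $\mu(K)\le\beta(\min\{|G|,|M|\})$.

(b) *Deleting a line of weight $d$ lowers $\mu$ by at most $\beta(d)$, and lowers $b$ by at most $2^d-1$.*

(c) *Deleting all empty lines preserves $b$ and lowers $\mu$ by at most $2$.*

(d) $\mu(K)\le 11\,\beta(\lfloor\sqrt{|I|}\rfloor)$.

**Proof.** Intents and extents are subsets of $M$ and $G$. This gives (a), with Sperner's theorem [12] in the case of $w$. When an object $g$ is deleted, every concept whose intent is not a subset of $\{g\}'$ remains a concept. This and its dual give (b). Empty lines do not affect proper concepts, which gives (c).

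For (d), repeatedly delete a nonempty line of least weight. If this weight is $d$, the current context has at least $d^2$ crosses. Consider the steps that start with between $k^2$ and $k^2+2k$ crosses. They delete lines of weight at most $k$ and remove at most $3k$ crosses altogether. By (b), they lower $\mu$ by at most $3k\cdot\beta(k)/k$. Hence
$$\mu(K)\le 2+3\sum_{1\le k\le\sqrt{|I|}}\beta(k)\le 11\,\beta(\lfloor\sqrt{|I|}\rfloor).\qquad\square$$

## 3. Graph-theoretic description of square contexts with many concepts

Let $\Gamma(K)$ be the bipartite graph with sides $G$ and $M$ whose edges are the *nonincident* pairs. Concepts of $K$ correspond to maximal independent sets (MIS) of $\Gamma(K)$. We denote the number of MIS of a graph $\Gamma$ by $i(\Gamma)$, and the closed neighborhood of a vertex $z$ by $N[z]$. A *leaf* is a vertex of degree one.

Three simple facts will be used throughout. An MIS of a bipartite graph is determined by its trace on either side. Exactly $i(\Gamma-N[z])$ MIS contain $z$. A disjoint union of graphs corresponds to the direct product of concept lattices, so $i$ is multiplicative over components.

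For cycles, $i(C_\ell)$ is the Perrin number [5]. The values for $\ell=3,\dots,12$ are $3,2,5,5,7,10,12,17,22,29$, and $i(C_\ell)=i(C_{\ell-2})+i(C_{\ell-3})$ for $\ell\ge6$.

**Example 1.** Let $\Theta_s$, $s\ge1$, consist of two vertices joined by $s$ internally disjoint paths of length three. It has $s+1$ vertices on each side and $3s$ edges. One MIS contains both end vertices, two contain exactly one of them, and $2^s-2$ contain neither. Thus $i(\Theta_s)=2^s+1$. We obtain the following contexts with $n+1$ objects and $n+1$ attributes.

| $\Gamma(K)$ | crosses | concepts |
|---|---|---|
| $\Theta_{n-j}$ and $j$ disjoint edges, $0\le j<n$ | $n(n-1)+2j+1$ | $2^n+2^j$ |
| $C_8$ and $n-3$ disjoint edges | $n(n-1)+2n-4$ | $2^n+2^{n-2}$ |

The second context will be called *exceptional*.

**Lemma 3.** *Let $\Gamma$ be bipartite with sides $X$ and $Y$, where $|X|=k$ and $|Y|\le k+1$. If $i(\Gamma)>\frac78\,2^k$, then every vertex of $X$ is adjacent to a leaf.*

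**Proof.** Suppose that $x\in X$ is adjacent to no leaf. If $\deg x\ge3$, then at most $2^{k-1}$ MIS avoid $x$ and at most $2^{|Y|-3}\le2^{k-2}$ contain it, a contradiction. If $\deg x\le2$, choose for each neighbor of $x$ one of its neighbors other than $x$. An MIS that contains the chosen vertices contains no neighbor of $x$, so it contains $x$. Thus at least one eighth of the subsets of $X$ are not traces, again a contradiction. □

A bipartite graph is *balanced* if its sides have equal size. Note that a graph with $k$ vertices on each side and an unbalanced component has at most $2^{k-1}$ MIS.

**Lemma 4.** *Let $\Gamma$ be a connected bipartite graph with $k\ge2$ vertices on each side and $i(\Gamma)>2^{k-1}$. Then either $\Gamma=C_8$, or $i(\Gamma)=2^{k-1}+1$ and $\Gamma$ has at most $3k-3$ edges.*

**Proof.** We use induction on $k$. The induction hypothesis implies that a connected balanced graph with sides of size $\ell$, $2\le\ell<k$, has at most $\frac34\,2^\ell$ MIS.

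(1) Suppose that $u$ is a leaf. Let $v$ be its neighbor, $d=\deg v\ge2$, and $\Gamma_1=\Gamma-\{u,v\}$. Every MIS contains exactly one of $u,v$, so
$$i(\Gamma)=i(\Gamma_1)+i(\Gamma-N[v])\le i(\Gamma_1)+2^{k-d}.$$
Hence $i(\Gamma_1)>2^{k-2}$, and all components of $\Gamma_1$ are balanced. If they are all single edges, then $d=k$, there are $2k-1\le3k-3$ edges, and $i(\Gamma)\le2^{k-1}+1$.

Otherwise $i(\Gamma_1)\le\frac34\,2^{k-1}$, which forces $d=2$. Then $\Gamma_1$ is connected, and the induction hypothesis applies to it. If $\Gamma_1\ne C_8$, we get $i(\Gamma)\le2^{k-1}+1$ and at most $3k-4$ edges. If $\Gamma_1=C_8$, then $k=5$ and there are $10$ edges. In this case $\Gamma-N[v]$ is a path on seven vertices, so $i(\Gamma)=10+7=2^4+1$.

(2) Suppose that $\Gamma$ is a cycle. By the values above and the inequality $i(C_{\ell+2})\le2i(C_\ell)$ for $\ell\ge12$, only $C_6$, $C_8$, and $C_{10}$ satisfy the assumption. All three satisfy the conclusion.

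(3) Suppose that $\Gamma$ has no leaf and is not a cycle. Every MIS meets every closed neighborhood, and at most $2^{k-\deg z}$ MIS contain $z$. Therefore
$$\sum_{z\in N[y]}2^{-\deg z}>\tfrac12\quad\text{for every vertex }y.$$
Since $(\delta+1)2^{-\delta}\le\frac12$ for $\delta\ge3$, the minimum degree is two. The same inequality shows that every vertex of degree two has a neighbor of degree two. By connectedness there is a path $x_1\,y\,x\,y_1$ with $\deg x=\deg y=2$, in which at least one of $x_1,y_1$ has degree three or more. Name the sides so that $x,x_1\in X$ and $y,y_1\in Y$.

Every MIS contains $y$, or $x$, or both $x_1$ and $y_1$. These possibilities are mutually exclusive; denote their numbers by $i_1,i_2,i_3$. We have $i_1,i_2\le2^{k-2}$. Hence $i_3>0$, and $x_1,y_1$ are not adjacent. An MIS counted by $i_3$ is prescribed on at least four vertices of one side, so $i_3\le2^{k-4}$. Thus $i_1+i_2>\frac78\,2^{k-1}$. By symmetry assume $i_1>\frac78\,2^{k-2}$.

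The graph $\Gamma-N[y]$ has sides $X_0=X\setminus\{x,x_1\}$ and $Y\setminus\{y\}$. By Lemma 3 we can choose for each vertex of $X_0$ an adjacent leaf of this graph. Let $Y_0$ be the set of these $k-2$ leaves, and let $y^*$ be the remaining vertex of $Y\setminus\{y\}$.

In $Y\setminus\{y\}$ only $y_1$ is adjacent to $x$, and $y_1$ is not adjacent to $x_1$. Since $\Gamma$ has no leaf, all vertices of $Y_0$ have degree two, and those different from $y_1$ are adjacent to $x_1$. For the same reason every vertex of $X_0$ is adjacent to $y^*$. Summing degrees over $Y$, we find at most $2+2(k-2)+(k-1)=3k-3$ edges.

An MIS counted by $i_3$ has trace $\{y_1\}$ or $\{y_1,y^*\}$ on $Y$, so $i_3\le2$. If $i_3=1$, we are done. If $i_3=2$, then $y_1\in Y_0$ and $y^*$ is not adjacent to $x_1$. So $\deg y_1=2$, and therefore $\deg x_1=k-2\ge3$. In $\Gamma-N[x]$, a vertex of $Y_0\setminus\{y_1\}$ has two neighbors, of degrees $2$ and $k-3\ge2$. Lemma 3 now gives $i_2<2^{k-2}$, and again $i(\Gamma)\le2^{k-1}+1$. □

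**Proposition 5.** *Let $K$ have $n+1$ objects, $n+1$ attributes, fewer than $n(n+1)$ crosses, and more than $2^n$ concepts. Then $K$ has no full line. Moreover, either $K$ is exceptional, or for some integer $j\ge0$ it has exactly $2^n+2^j$ concepts and at least $n(n-1)+2j+1$ crosses.*

**Proof.** All components of $\Gamma(K)$ are balanced. In particular, there are no isolated vertices, that is, no full lines. By the bound on crosses, not all components are single edges.

Assign to a component with sides of size $k$ its number of MIS divided by $2^k$. The product of these ratios exceeds $\frac12$. By Lemma 4, the ratio is at most $\frac34$ for $k=2$ and at most $\frac58$ for $k\ge3$. Both $\frac34\cdot\frac58$ and $(\frac34)^3$ are less than $\frac12$. So, apart from single edges, there is either one component or two components with $k=2$.

Suppose that there is one such component. If it is $C_8$, then $K$ is exceptional. Otherwise put $j=n+1-k$. By Lemma 4, $c(K)=2^n+2^j$, and $\Gamma(K)$ has at most $3k-3+j=3n-2j$ edges.

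If there are two such components, put $j=n-3$. Then $c(K)=2^n+2^j$, and there are at most $n+3\le3n-2j$ edges. It remains to note that $(n+1)^2-(3n-2j)=n(n-1)+2j+1$. □

## 4. Extensions of a contranominal scale

**Definition 4.** Put $\varphi(r)=r$ for $0\le r\le6$, and
$$\varphi(2j+1)=2^j,\qquad\varphi(2j+2)=2^j+1\qquad(j\ge3).$$

The function $\varphi$ is strictly increasing, and $\varphi(r)\ge2^{\lfloor(r-1)/2\rfloor}$ for $r\ge1$.

**Lemma 6.** *Let $n\ge11$. If $K$ contains a contranominal scale of size $n$ as a subcontext and has $r<2n$ further crosses, then $b(K)+2\le2^n+\varphi(r)$.*

**Proof.** We use induction on $r$ and assume that $K$ has no empty lines. Call the lines of the scale *old* and the others *new*. For a new line $z$, let $J_z\subseteq[n]$ be the set of old lines incident to it. For a concept $(A,B)$, let $A_0,B_0\subseteq[n]$ be the old parts of $A,B$. Call the concept *mixed* if it contains both a new object and a new attribute.

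A concept that is not mixed satisfies $A_0=[n]\setminus B_0$. If two different such concepts have the same $B_0$, then one contains a new object $g$ and no new attribute, while the other contains a new attribute $a$ and no new object. In particular, three cannot share $B_0$. Call a shared set $B_0$ a *collision*. It satisfies $[n]\setminus J_a\subseteq B_0\subseteq J_g$, so collisions occur only if $r\ge n$. We have
$$c(K)\le2^n+\#\{\text{collisions}\}+\#\{\text{mixed concepts}\}.\tag{$*$}$$

(1) Suppose that there are no new attributes. Intents of proper concepts are nonempty subsets of $[n]$, and $[n]$ itself occurs only if $r\ge n$. The claim follows. The case without new objects is dual.

(2) Suppose that there is exactly one new object $g$ and one new attribute $a$. If one of them is full, its deletion does not change $c$. Then $b(K)\le c(K)\le2^n$ and $r\ge n$, which suffices. Otherwise $b(K)+2=c(K)$, and we use $(*)$.

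If $g$ has $a$, there is no collision, because a concept with extent $A_0\cup\{g\}$ and $A_0\subseteq J_a$ contains $a$. A mixed concept satisfies $J_g\setminus J_a\subseteq B_0\subseteq J_g$. So there are at most $2^{|J_g\cap J_a|}\le2^{\lfloor(r-1)/2\rfloor}$ mixed concepts.

If $g$ does not have $a$, there are no mixed concepts and at most $2^{r-n}$ collisions. Here $r-n\le\lfloor(r-1)/2\rfloor$, because $r<2n$.

(3) In the remaining case there are new lines of both kinds, and at least three in all. Let $d\ge1$ be the least weight of a new line. Among any three lines at most two pairs share a cross, so $r\ge3d-2$. By Lemma 2(b) and induction, we are done if
$$\varphi(r)-\varphi(r-d)\ge2^d-1.$$
This holds for $d=1$, and for $d=2$ with $r\in\{7,8\}$. For $r\ge9$ we have $\varphi(r)-\varphi(r-2)=2^{\lfloor(r-3)/2\rfloor}$, so it also holds when $r\ge\max\{9,2d+3\}$. The pairs left are
$$(d,r)=(2,4),\ (2,5),\ (2,6),\ (3,7),\ (3,8),\ (4,10).$$
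For them $r<n$, so there are no full lines and no collisions. By $(*)$ it is enough to show that at most $\varphi(r)$ concepts are mixed.

*Let $d\ge3$.* Since $r<3d$, there are at most two new lines of each kind. Suppose that there are three in all, say objects $g,h$ and an attribute $a$. Their weights sum to at most $r+2\le3d+1$. So each of the pairs $\{g,a\}$, $\{h,a\}$ includes a line of weight $d$, and therefore lies in at most $2^{d-1}$ concepts. This gives at most $2^d\le\varphi(r)$ mixed concepts.

If there are four new lines, then $r\ge4d-4$, so $(d,r)=(3,8)$. Each of the new objects $g,h$ then has both new attributes and exactly one old attribute. The intent of a mixed concept has one of three new parts, and its old part is $\emptyset$, $J_g$, or $J_h$. This gives at most $9=\varphi(8)$ mixed concepts.

*Let $d=2$.* There are at most $r/2$ new lines of each kind. If all new objects have weight two, then the intent of a mixed concept is either the attribute set of a new object or a single new attribute. This gives at most $r=\varphi(r)$ mixed concepts. The dual case is the same.

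So we may assume that each kind includes a new line of weight at least three, and hence has at most two new lines. By duality, let $g$ be a new object of weight two, and let $h$ be the other new object.

If both attributes of $g$ are new, these two attributes carry at least five crosses, and $h$ has an old attribute. Then $r=6$, and $h$ has both new attributes and exactly one old attribute. Every mixed intent is one of the six subsets of $\{h\}'$ that contain a new attribute, as required.

If $g$ has an old attribute $t$, then $\{t\}$ is still an intent after the deletion of $g$, because the $n-1>r$ old objects having $t$ share no other attribute. The deletion therefore lowers $b$ by at most $2=\varphi(r)-\varphi(r-2)$, and induction applies. □

## 5. Extremal results about concepts and hypotheses

### 5.1. Reduction to a dense subcontext

Put $\lambda=1$ if $\mu=c$, and $\lambda=\log n$ if $\mu=w$.

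**Lemma 7.** *Fix $0<\varepsilon\le\frac1{10}$ and let $n$ be sufficiently large. Suppose that $K$ has fewer than $n(n+1)$ crosses and $\mu(K)\ge\beta(n)$. Then $K$ has a subcontext $K^*$ with $p$ objects and $q$ attributes such that*

1. $\mu(K^*)\ge\mu(K)-\varepsilon\beta(n)$;
2. $n\le p,q\le n+O(1)$;
3. *all but $O(\lambda)$ vertices of $\Gamma(K^*)$ lie in single-edge components, and $K^*$ has $pq-n+O(\lambda)$ crosses.*

*The implied constants depend only on $\varepsilon$.*

**Proof.** Choose an integer $C$ with $36(2/3)^C\le\varepsilon/2$, and let $n\ge2C$. As long as possible, delete a nonempty line whose current weight is at most $n-C$. While at most $18n$ crosses have been removed, $\mu$ has decreased by at most
$$18n\,\frac{\beta(n-C)}{n-C}\le\frac\varepsilon2\,\beta(n).$$

Suppose that the number of removed crosses exceeds $17n$ at some step. At the first such step it is at most $18n$, and fewer than $(n-8)^2$ crosses remain. Lemma 2(d) gives $\mu\le11(2/3)^8\beta(n)<\beta(n)/2$, a contradiction. So the process stops earlier. Delete the empty lines and call the result $K^*$. For large $n$ it has property 1.

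Since $\mu(K^*)>\beta(n-1)$, Lemma 2(a) gives $p,q\ge n$. All weights in $K^*$ exceed $n-C$, so $p,q\le n+C+1$ for large $n$. This is property 2. It also shows that all degrees in $\Gamma(K^*)$ are at most $\Delta=2C$.

Let $X,Y$ be the sides of $\Gamma(K^*)$, in either order. Let $u$ be the number of vertices of $X$ that are adjacent to no leaf. For such a vertex $x$, let $D_x\subseteq X$ consist of $x$ and the vertices at distance two from it. An MIS that contains $D_x\setminus\{x\}$ contains no neighbor of $x$, so it contains $x$. Thus one subset of $D_x$ never occurs as a trace.

Each $D_x$ has at most $\Delta^2$ elements and meets at most $\Delta^4$ of these sets, itself included. We can therefore select at least $u/\Delta^4$ pairwise disjoint ones, and
$$0.9\,\beta(n)\le c(K^*)\le2^{n+C+1}\bigl(1-2^{-\Delta^2}\bigr)^{u/\Delta^4}.$$
Hence $u=O(\lambda)$.

Distinct vertices of $X$ cannot be adjacent to the same leaf. So at most $|Y|-|X|+u=O(\lambda)$ vertices of $Y$ are not leaves, and the same holds for $X$. A vertex outside the single-edge components is a nonleaf or is adjacent to one. Since degrees are bounded, there are $O(\lambda)$ such vertices, and $\Gamma(K^*)$ has $n+O(\lambda)$ edges. □

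### 5.2. The number of concepts and hypotheses

**Theorem 8.** *There is $n_0$ such that for all $n\ge n_0$ and $0\le r<2n$,*
$$F\bigl(n(n-1)+r\bigr)=\begin{cases}2^n+2^{n-2}+r-(2n-4)&\text{if }2n-4\le r\le2n-2,\\[2pt] 2^n+\varphi(r)&\text{otherwise.}\end{cases}$$

**Proof.** Put $m=n(n-1)+r$ and denote the right-hand side by $\Phi$. In all cases $\Phi\ge2^n+\varphi(r)$.

For the lower bound, start with a contranominal scale of size $n$ or with a context from Example 1. These have no full lines. Adding an object and an attribute incident only to each other adds one cross and one concept. Doing this at most six times produces all the values $\Phi$.

For the upper bound, let $K$ have at most $m$ crosses and $c(K)=F(m)\ge\Phi$. Apply Lemma 7 with $\mu=c$ and $\varepsilon=\frac1{10}$, and assume $p\le q$ by duality. From $pq-n+O(1)<n(n+1)$ we obtain $p+q\le2n+2$ for large $n$.

(1) Let $p+q\le2n+1$. Then $p=n$, $q\le n+1$, and $c(K^*)>\frac78\,2^n$. By Lemma 3, for each object of $K^*$ there is an attribute that it alone lacks. So $K$ contains a contranominal scale of size $n$, and Lemma 6 gives $c(K)\le2^n+\varphi(r)\le\Phi$.

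(2) Let $p+q=2n+2$. Then $K^*$ has $n(n+1)-O(1)$ crosses. Hence $r=2n-O(1)$, and the number $e$ of crosses of $K$ outside $K^*$ is $O(1)$. By Lemma 2(b), $b(K)\le b(K^*)+2^e-1$. Therefore
$$c(K^*)\ge\Phi-O(1),\qquad\Phi-2^n\ge2^{n-O(1)}.\tag{$**$}$$
In particular $c(K^*)>2^n$. So $p=q=n+1$, and Proposition 5 applies. It shows that $c(K^*)=b(K^*)+2$.

Suppose that $K^*$ is not exceptional. Then $c(K^*)=2^n+2^j$ and $r\ge2j+1+e$, where $j\ge n-O(1)$ by $(**)$. If $r\ge2j+3$, then $\Phi\ge2^n+2^{j+1}$, contrary to $(**)$. Thus $e\le r-2j-1\le1$, and
$$c(K)\le2^n+2^j+e\le2^n+\varphi(r)\le\Phi.$$

Suppose that $K^*$ is exceptional. Then $r\ge2n-4+e$. The value $r=2n-1$ would give $\Phi=2^n+2^{n-1}$, contrary to $(**)$. So $e\le r-(2n-4)\le2$, and it suffices to prove $b(K)\le b(K^*)+e$.

For $e\le1$ this has been shown. Let $e=2$. If some line outside $K^*$ has weight one in $K$, delete it and use the case $e=1$. Otherwise there is just one nonempty line outside $K^*$, say an object with two attributes. Every single attribute is already an intent of $K^*$, because no neighborhood in $\Gamma(K^*)$ contains that of another vertex. So this object adds at most one proper concept. □

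**Corollary.** *The limit points of $F(m)/2^{\sqrt m}$ form the interval $[1/\sqrt2,\sqrt2]$. In particular, $F(m)\le(\sqrt2+o(1))\,2^{\sqrt m}$, and the constant $\sqrt2$ is best possible.*

**Proof.** We have $\sqrt m=n-\frac12+\frac r{2n}+o(1)$. If $2n-r\to\infty$, then $F(m)\sim2^n$, and the ratio is $2^{1/2-r/(2n)}+o(1)$. This produces exactly the points of the interval. If $2n-r$ is bounded, the ratio lies between $1/\sqrt2-o(1)$ and $3/(2\sqrt2)+o(1)$. □

### 5.3. The number of minimal hypotheses

**Theorem 9.** *As $m\to\infty$,*
$$W(m)=(1+o(1))\sqrt{2/\pi}\;m^{-1/4}F(m).$$
*Moreover, $W(n(n-1))=\binom n{\lfloor n/2\rfloor}$ for all sufficiently large $n$.*

**Proof.** Write $m=n(n-1)+r$ with $0\le r<2n$, and put $\sigma=\sqrt{2/(\pi n)}$. Then $n\sim\sqrt m$, and $\binom j{\lfloor j/2\rfloor}\sim\sigma2^j$ whenever $j\sim n$.

For the lower bound it suffices to consider sequences of $m$ along which $2n-r$ tends to infinity or is constant. In the first case $F(m)\sim2^n$, and the contranominal scale has the required antichain.

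In the second case, Example 1 gives a context with at most $m$ crosses and $F(m)-O(1)$ concepts. Its lattice is $L\times\mathbf 2^j$, where $L$ is fixed. Let $h(x)$ be the length of a longest chain below $x\in L$. The pairs $(x,Z)$ with $h(x)+|Z|=\lfloor j/2\rfloor$ form an antichain of size $(1+o(1))\,\sigma|L|2^j$.

For the upper bound, let $K$ have at most $m$ crosses and $w(K)=W(m)\ge\binom n{\lfloor n/2\rfloor}$. Apply Lemma 7 with $\mu=w$. The lattice of $K^*$ has the form $L\times\mathbf 2^j$ with $j=n+O(\log n)$. It is a union of $|L|$ Boolean lattices, so
$$w(K^*)\le|L|\binom j{\lfloor j/2\rfloor}=(1+o(1))\,\sigma\,c(K^*).$$
Since $c(K^*)\le F(m)$ and $2^n\le F(m)$, we obtain $W(m)\le(1+\varepsilon+o(1))\,\sigma F(m)$. Here $\varepsilon$ is arbitrarily small.

Finally, let $r=0$ and $\varepsilon=\frac1{10}$. The count of crosses in Lemma 7 forces $p=q=n$ for large $n$. The last display gives $c(K^*)\ge(0.9-o(1))2^n>\frac78\,2^n$. By Lemma 3, $K^*$ is a contranominal scale, and it contains all crosses of $K$. So the lattice of $K$ is $\mathbf 2^n$. □

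Theorem 9 places no restriction on negative examples. If their crosses are counted too, the maximum number of hypotheses is still $F(m)$, but minimal hypotheses become exponentially fewer.

**Proposition 10.** *If $|I_+|+|I_-|\le m$, then the number of minimal hypotheses is $O(m\,2^{0.95\sqrt m})$.*

**Proof.** For $|I_+|\le0.9m$ this follows from Lemma 2(d). So assume that $|I_-|<0.1m$ and that $m$ is large.

Given a minimal hypothesis $H$, choose a minimal set $T\subseteq H$ that is contained in no negative example. The closure of $T$ in $K_+$ is a hypothesis, so it equals $H$. For each $a\in T$, some negative example has all attributes of $T$ except $a$. Hence $|T|(|T|-1)\le|I_-|$, and $|T|\le0.32\sqrt m$.

If $T$ contains an attribute of weight at most $0.95\sqrt m$ in $K_+$, then the extent of $H$ is one of at most $1+m2^{0.95\sqrt m}$ sets. Otherwise $T$ is chosen among at most $1.06\sqrt m$ attributes. The number of such choices is at most $2^{1.06\,\eta(0.31)\sqrt m}\le2^{0.95\sqrt m}$, where $\eta$ is the binary entropy function and $\eta(0.31)<0.894$. □

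## 6. Conclusion

For all sufficiently large numbers of incidences, Schütt's bound has been replaced by the exact maximum. Table 1 collects the results for $m=n(n-1)+r$ positive incidences, with $0\le r<2n$, sufficiently large $n$, and unrestricted negative examples.

Table 1

| | $r=0$ | arbitrary $r$ |
|---|---|---|
| concepts, hypotheses | $2^n$ | $F(m)$, exact (Theorem 8) |
| minimal hypotheses | $\binom n{\lfloor n/2\rfloor}$ | $(1+o(1))\sqrt{2/(\pi n)}\,F(m)$ (Theorem 9) |

We have not computed $n_0$, and we do not know whether the formula of Theorem 8 holds for all $n\ge3$. The best exponent in Proposition 10 also remains open.
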